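\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{Homotopy Type of the Space of Piecewise Circular Dubins' Paths with Free Terminal Orientation on a Sphere of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the set of all paths that take a Dubins vehicle on the unit sphere $S^n$ from a given configuration to a given location is studied. For every $n\ge2$, every minimum turning radius $r\in(0,1)$, and every final location, the space of such paths made of finitely many circular arcs, with the direct limit topology, is determined up to homotopy. It is a wedge of the loop space $\Omega S^n$ and a family of spheres, whose dimensions are multiples of $n-1$ and are given in closed form. For final locations outside an explicit null set, the space of all feasible paths with the $C^1$ topology has the same weak homotopy type. As a consequence, two piecewise circular paths can be deformed into each other exactly when all arrival times between theirs are feasible. Moreover, every final location admits at most two homotopy classes if and only if $r\le\frac{\sqrt3}{2}$, which is the range in which a previous study showed shortest paths on $S^2$ to be of type $CG$ or $CC$.
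\end{abstract}

\section{Introduction}

A fixed-wing aircraft has to keep moving and can turn only at a limited rate. Its standard kinematic model is the Dubins vehicle, which has unit speed and bounded curvature \cite{Dubins}. A planner for such a vehicle often deforms one feasible path into another, either to lower a cost or to meet an arrival time. What can be achieved in this way is governed by the topology of the set of all feasible paths.

The shortest members of this set have received the most attention. They were described in the plane in \cite{Dubins,Bui}, in space in \cite{Sussmann}, and on the two-dimensional sphere for increasing ranges of the turning radius $r$ in \cite{Monroy,Darbha,Kumar3D}. When only the final location on the sphere is prescribed, a shortest path is of type $CG$ or $CC$, possibly degenerate, where $C$ is a turn of radius $r$ and $G$ is a great circular arc. This was proved for $r\le\frac12$ in \cite{KumarICC} and for $r\le\frac{\sqrt3}{2}$ in \cite{Kumar}. The latter study also showed that the abnormal extremals have the form $C_\alpha C_\pi\cdots C_\pi$, where subscripts are arc angles.

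The topology of the whole set has been studied on surfaces, with both end directions prescribed. Without a curvature bound it is that of a loop space \cite{SmaleReg}, but a bound can create further components \cite{Dubins61,Little,Ayala}. Saldanha and Z\"uhlke showed that in the plane each component is contractible or a homotopy sphere \cite{SZflat}. They also counted the components for closed curves on $S^2$, and conjectured a description by wedges of $\Omega S^3$ and spheres \cite{SZ}. Such a description was obtained by Saldanha \cite{Saldanha} in a case equivalent to $r=\frac{1}{\sqrt2}$. For smaller $r$ and certain end conditions, Zhou \cite{Zhou} constructed one additional homology class, whose degree depends on distances between turning centers.

These studies do not give the topology of the free terminal problem, and they do not apply in dimension three or higher. This article makes the following contributions, for every $n\ge2$ and $r\in(0,1)$:
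\begin{enumerate}
\item Determining the homotopy type of the space of piecewise circular Dubins paths on $S^n$ to an arbitrary final location.
\item Transferring the result, up to weak equivalence, to paths with measurable or continuous curvature, for final locations outside an explicit null set.
\item Proving that the homotopy classes of piecewise circular paths correspond one to one to the intervals of feasible arrival times, and counting them. The count shows that $\frac{\sqrt3}{2}$ is a sharp topological threshold.
\end{enumerate}
The main observation is that, in the vehicle's frame, the final location projects to a polygon in a convex ball whose edges lie in a fixed convex cone. The abnormal extremals of \cite{Kumar} repeatedly refocus on the axis of this ball, and each refocusing raises the homological degree by $n-1$. The other half of the proof adapts known ideas: adding loops and separating off a flexible subset \cite{Saldanha}, grafting circular arcs \cite{SZ}, and passing to a mapping telescope \cite{McDuff}.

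\section{Model for Dubins Vehicle on a Unit Sphere and the Space of Paths}\label{sect: model}

Let $m=n-1$. The vehicle on $S^n\subset\mathbb R^{n+1}$ is described by the rotation matrix $g=(\bX\ \bT\ \bN_1\cdots\bN_m)$, which consists of its location, its heading, and a parallel normal frame \cite{Bishop}. In terms of the arc length $s\in[0,L]$,
\begin{align*}
\bX'=\bT,\quad \bT'=-\bX+\sum_i u_i\bN_i,\quad \bN_i'=-u_i\bT,
\end{align*}
where $g(0)=I$ and the control $u\in\mathbb R^m$ satisfies $|u|\le U$. For $n=2$, this is the Sabban frame model of \cite{Darbha,Kumar}. Write
\begin{align*}
U=\cot\rho,\quad r=\sin\rho,\quad \delta=\pi-2\rho,\quad 0<\rho<\tfrac\pi2 .
\end{align*}
A constant control $u$ produces a circular arc, and the frame returns to its starting value after one full circle, of length $2\pi/\sqrt{1+|u|^2}$.

A path is a pair $\gamma=(L,u)$ with $L\ge0$, and its final location is $E(\gamma)=\bX(L)$. Concatenation is written as a product. Let $\hat\cM$ be the space of paths with measurable controls, with the $C^1$ topology: lengths converge, and $(\bX,\bT)$ converges uniformly after rescaling to $[0,1]$. Let $\cM_N\subset\hat\cM$ be the compact set of paths with $L\le N$ that consist of at most $N$ circular arcs. The space of \emph{piecewise circular} paths is $\cM=\bigcup_N\cM_N$, with the direct limit topology. For a final location $\bX_f$, let
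\begin{align*}
\cP=\cM\cap E^{-1}(\bX_f),\qquad \hat\cP=\hat\cM\cap E^{-1}(\bX_f),
\end{align*}
with the topologies of $\cM$ and $\hat\cM$, respectively.

Write $\bX_f=(x_0,t_0,w_0)\in\mathbb R\times\mathbb R\times\mathbb R^m$. The least and the greatest distance from $\bX_f$ to the center of a tight turn at the initial configuration are
\begin{align*}
a_0&=\cos^{-1}(x_0\cos\rho+|w_0|\sin\rho),\\
b_0&=\cos^{-1}(x_0\cos\rho-|w_0|\sin\rho).
\end{align*}
Set $\chi=1$ if $t_0\ge0$ and $\chi=-1$ otherwise. For integers $j\ge0$, define
\begin{align}\label{eq: kj}
k_j(c)=\left\lfloor\frac{\chi\,(c-\rho)+2j\delta}{2\rho}\right\rfloor .
\end{align}
Let $J$ be the set of $j$ with $k_j(a_0)=k_j(b_0)\ge0$, and for $j\in J$ let $k_j$ denote this common value. The main result is the following.

\begin{theorem}\label{thm: main}
For every $n\ge2$, $r\in(0,1)$, and $\bX_f\in S^n$, there is a homotopy equivalence
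\begin{align*}
\cP\simeq\Omega S^n\vee\bigvee_{j\in J}S^{(n-1)k_j}.
\end{align*}
Each summand $S^0$ stands for one additional contractible component.
\end{theorem}

For example, the paths that return to the initial location form a space of type
\begin{align*}
\Omega S^n\vee\bigvee_{j\ge0}S^{(n-1)(\lfloor j\pi/\rho\rfloor-2j)},
\end{align*}
where $j=0$ accounts for the path of zero length. For a given $n$, the Betti numbers of this space determine $r$.

The next two results are proved in Section~\ref{sect: consequences}.

\begin{proposition}\label{prop: general}
Suppose that neither $\cos a_0$ nor $\cos b_0$ equals $\cos((2i+1)\rho)$ for an integer $i\ge0$. This excludes a null set of final locations. Then the inclusion $\cP\to\hat\cP$ is a weak homotopy equivalence. So is the inclusion into $\hat\cP$ of the space of paths with continuous control and $|u|<U$, taken with the $C^2$ topology.
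\end{proposition}

\begin{corollary}\label{cor: classes}
Let $n\ge2$ and $r\in(0,1)$.
\begin{enumerate}
\item The largest number of components of $\cP$, over all $\bX_f$, is $1+\lceil\rho/\delta\rceil$. It equals two if and only if $r\le\frac{\sqrt3}{2}$.
\item Two paths lie in the same component of $\cP$ if and only if every number between their lengths is the length of a path in $\cP$.
\end{enumerate}
\end{corollary}

\subsection{Topological preliminaries}

A path in $\cM_N$ is determined by $L$ and the moments $\int_0^Ls^iu\,ds$, $0\le i\le2N$, because each component of a difference of two such controls changes sign fewer than $2N$ times. These coordinates make $\cM_N$ a compact semialgebraic set. The frame is analytic in the lengths and controls of the arcs. Hence, $\cP$ and the closed subspaces defined below are direct limits of compact subanalytic sets, called \emph{stages}. Every compact subset lies in a stage. The following standard facts will be used.
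\begin{itemize}
\item[(F1)] Finitely many compact subanalytic sets can be triangulated simultaneously \cite{Hardt}. In particular, the above direct limits have the homotopy type of CW complexes.
\item[(F2)] A continuous subanalytic surjection between compact subanalytic sets is a homotopy equivalence if its fibers are contractible \cite{SmaleViet}.
\item[(F3)] If all fibers of a continuous map $A\to B$ of locally compact Hausdorff spaces have zero compactly supported cohomology $H_c^*$, then $H_c^*(A)=0$. This follows from the Leray spectral sequence \cite{Bredon}.
\item[(F4)] Let $f:A\to S^n$ be a continuous surjection. Suppose that $f^{-1}(v)\subset f^{-1}(V)$ is a weak equivalence for every sufficiently small open ball $V$ and every $v\in V$. Then each fiber of $f$ is weakly equivalent to the homotopy fiber \cite{Dold}.
\end{itemize}
Homology and cohomology have integer coefficients.

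\subsection{Final location in the vehicle's frame}

Define the \emph{state} $y=g^T\bX_f=(x,t,w)$. It starts at $(x_0,t_0,w_0)$ and satisfies
\begin{align}\label{eq: state}
x'=t,\qquad t'=-x+u\cdot w,\qquad w'=-tu.
\end{align}
The path ends at $\bX_f$ exactly when $y(L)=e_1=(1,0,0)$. The point $z=(x,w)$ lies in the closed unit ball $\BB\subset\mathbb R^n$, and
\begin{align*}
z'=t\,(1,-u),\qquad t^2=1-|z|^2 .
\end{align*}
Thus, $z$ moves on a straight line along each circular arc. When $\pm t\ge0$, its velocity lies in $\pm\Gamma$, where $\Gamma$ is the convex cone $\{(x,w):|w|\le Ux\}$.

The boundary of $\BB$ is divided into the \emph{band} $\Sigma$, where $|x|\le\cos\rho$, the \emph{upper cap}, where $x\ge\cos\rho$, and the \emph{lower cap}, where $x\le-\cos\rho$. Points of $\Sigma$ are identified with the states $(x,0,w)$. The diameter $w=0$ is the \emph{axis}. Define $a,b\in[0,\pi]$ and $\sigma,\eta$ on $\BB$ by
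\begin{align*}
\cos a&=x\cos\rho+|w|\sin\rho, & \sigma&=\tfrac12(a+b)-\rho,\\
\cos b&=x\cos\rho-|w|\sin\rho, & \eta&=\tfrac12(b-a).
\end{align*}
Their initial values carry the subscript $0$.

\begin{lemma}\label{lemma: geometry}
The following statements hold.
\begin{enumerate}
\item If $z_1\ne z_2$ lie in $\BB$ and $z_2-z_1\in\pm\Gamma$, then exactly one circular arc with $\pm t\ge0$ carries $z_1$ to $z_2$. Its length is at most $\pi$.
\item A state can be held fixed by a constant control if and only if it lies on $\Sigma$.
\item The map $(x,|w|)\mapsto(\sigma,\eta)$ is a homeomorphism from the half disc onto $[0,\delta]\times[0,\rho]$. The sides $\sigma=0$, $\sigma=\delta$, $\eta=0$, and $\eta=\rho$ correspond to the upper cap, the lower cap, the axis, and the band.
\item Both $a$ and $b$ are nonincreasing while $t\ge0$, and nondecreasing while $t\le0$. On an arc as in 1), at most one of them is constant, and in that case $w$ stays on one ray from the origin.
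\end{enumerate}
\end{lemma}
\begin{proof}
In 1), the direction of $z_2-z_1$ determines $u$. The line through $z_1$ and $z_2$ meets the interior of $\BB$. The states above it form a circle, which is traversed at angular speed $\sqrt{1+|u|^2}$, and $\pm t\ge0$ on one half of this circle.

In 2), the conditions are $t=0$ and $x=u\cdot w$. A feasible $u$ exists exactly when $|x|\le U|w|$, that is, when $|x|\le\cos\rho$.

For 3), note that $a$ and $b$ are the distances on $S^2$ from $(x,|t|,|w|)$ to the points $(\cos\rho,0,\pm\sin\rho)$, which are $2\rho$ apart. By the spherical triangle inequalities, the attainable pairs are those with $0\le b-a\le2\rho\le a+b\le2\pi-2\rho$. The equality cases give the four sides.

For 4), $|w'|\sin\rho\le|x'|\cos\rho$, so $\cos a$ and $\cos b$ move in the same direction as $x$. Their sum is $2x\cos\rho$, so they are not both constant. If one is constant, then $\big||w_2|-|w_1|\big|=U|x_2-x_1|\ge|w_2-w_1|$. This forces $w_1$ and $w_2$ onto a common ray.
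\end{proof}

A portion of a path on which the state is constant is called a \emph{pause}; the vehicle then orbits $\bX_f$ at a fixed distance. The space $\cP$ will now be covered by two kinds of closed sets.

\subsection{Paths that meet the band}

Let $\cC\subset\cP$ consist of the paths whose state meets $\Sigma$. Let $\ell=(2\pi,0)$ be the full great circle. Let $\cP_\infty$ be the mapping telescope of the map $\gamma\mapsto\gamma\ell$ on $\cP$, which contains $\cP$ as its first term.

\begin{lemma}\label{lemma: band}
The space $\cP_\infty$ is homotopy equivalent to $\Omega S^n$, and the inclusion $\cC\to\cP_\infty$ is a homotopy equivalence.
\end{lemma}

The proof is deferred to Section~\ref{sect: band}.

\subsection{Paths that reverse only on the caps}

Let $\nu_j=2j+1$ if $\chi=1$, and $\nu_j=2j$ if $\chi=-1$. Define $\cZ_j\subset\cP$ by requiring that $[0,L]$ can be divided into $\nu_j$ consecutive closed intervals, called \emph{legs} and possibly degenerate, such that
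\begin{itemize}
\item the legs alternate between ascending ($t\ge0$) and descending ($t\le0$), and the last leg is ascending;
\item ascending legs end on the upper cap, and descending legs end on the lower cap.
\end{itemize}
If $\nu_j=0$, then $\cZ_j$ is empty. By Lemma~\ref{lemma: geometry}, the total variation of $\sigma$ along a path in $\cZ_j$ is
\begin{align*}
\tau_j=\chi\sigma_0+2j\delta .
\end{align*}
Hence, the closed sets $\cZ_j$ are pairwise disjoint. Only finitely many meet a given stage, since a leg from cap to cap has length at least $\delta$. The two numerators in \eqref{eq: kj}, for $c=a_0$ and $c=b_0$, are the numbers $\tau_j\pm\eta_0$.

If a path avoids $\Sigma$, then $|x|>U|w|$ at every zero of $t$. By \eqref{eq: state}, $t$ then passes from positive to negative on the upper cap, and from negative to positive on the lower cap. Such a path lies in some $\cZ_j$. Therefore,
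\begin{align}\label{eq: cover}
\cP=\cC\cup\bigcup_j\cZ_j .
\end{align}

\begin{lemma}\label{lemma: sheets}
Each $\cZ_j$ is empty or contractible. If $j\in J$, then $H_*(\cZ_j,\cZ_j\cap\cC)$ is $\mathbb Z$ in degree $mk_j$ and zero in all other degrees. If $j\notin J$, it is zero in all degrees.
\end{lemma}

This lemma is proved in Section~\ref{sect: sheets}. Together, the two lemmas yield the theorem.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Let $Y_j=\cZ_j\cap\cC$. By (F1), the cover \eqref{eq: cover} is a cover by subcomplexes in every stage. Hence, $\cP$ is homotopy equivalent to $\cC$ with a cone attached along $Y_j$ for each nonempty $\cZ_j$.

The map $Y_j\to\cC\to\cP_\infty$ factors through the contractible space $\cZ_j$. By Lemma~\ref{lemma: band}, $Y_j\to\cC$ is therefore null-homotopic, and $\cC\simeq\Omega S^n$ is connected. It follows that $\cP$ is the wedge of $\Omega S^n$ and the unreduced suspensions $SY_j$, one for each nonempty $\cZ_j$, where $S\emptyset=S^0$.

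The reduced homology of $SY_j$ is $H_*(\cZ_j,Y_j)$. If $Y_j$ is nonempty and connected, then $SY_j$ is simply connected. By Lemma~\ref{lemma: sheets} and the theorems of Hurewicz and Whitehead, it is then equivalent to $S^{mk_j}$ for $j\in J$, and contractible otherwise. If $Y_j$ is disconnected, then $j\in J$, $mk_j=1$, and $Y_j$ has two acyclic components. Their suspensions are contractible, so $SY_j\simeq S^1$. Finally, $Y_j$ is empty with $\cZ_j$ nonempty exactly when $j\in J$ and $k_j=0$.
\end{proof}

\section{Homology of the Paths That Reverse Only on the Caps}\label{sect: sheets}

In this section, the legs of a path are first unfolded into one polygon. Spaces of such polygons are shown to be contractible in Lemma~\ref{lemma: contractible}, and their relative homology is then computed by the recursion in Lemma~\ref{lemma: shift}.

Take copies $\BB_i$ of $\BB$, $i\in\mathbb Z$. On $\BB_i$, put $\tau=i\delta+\sigma$ for even $i$, and $\tau=(i+1)\delta-\sigma$ for odd $i$. Glue consecutive copies along the cap on which their values of $\tau$ agree. A \emph{trace} is a polygonal curve in the resulting chain of balls whose edges in $\BB_i$ point into $(-1)^i\Gamma$. A single point is allowed. By Lemma~\ref{lemma: geometry}, along every trace,
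\begin{align}\label{eq: monotone}
\tau+\eta\ \text{ and }\ \tau-\eta\ \text{ are nonincreasing,}
\end{align}
and $\tau$ is strictly decreasing. If $w$ is restricted to a ray, the level curves of $\tau\pm\eta$ are traces with at most one edge per copy, since in each copy they are level lines of $a$ or $b$.

Let $K_N(q,p)$ be the set of traces from $q$ to $p$ with at most $N$ edges in each copy, where $N\ge2$. It becomes a compact semialgebraic set in the same way as $\cM_N$, by recording in each copy the end points and the moments of $dw/dx$. Let $\partial K_N(q,p)$ be the subset of traces that meet the band $\eta=\rho$. The direct limits are denoted by $K(q,p)$ and $\partial K(q,p)$.

\begin{lemma}\label{lemma: contractible}
The set $K_N(q,p)$ is empty or contractible. If $p$ is on the axis, it is nonempty exactly when $(\tau-\eta)(q)\ge\tau(p)$.
\end{lemma}
\begin{proof}
Consider the set $Q$ of lists of vertices, $N+1$ in each copy from that of $q$ to that of $p$, which describe a trace from $q$ to $p$. Repeated vertices are allowed. For a given trace, the list must contain the end points and corners in each copy. The remaining vertices form an arbitrary unordered tuple of points on an arc. Hence, the fibers of $Q\to K_N(q,p)$ are products of simplices.

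Next, map a list to the $w$-coordinates $w^1,w^2,\dots$ of the vertices at which it passes from one copy to the next. These vertices lie alternately on the two caps. The fibers of this map are convex, because $\BB$ and $\Gamma$ are convex. A fiber is nonempty exactly when the two end points in each copy can be joined by a single edge. The image is therefore described by $|w^i|\le\sin\rho$ and
\begin{align*}
|w^{i+1}-w^i|\le U\Big(\sqrt{1-|w^i|^2}+\sqrt{1-|w^{i+1}|^2}\Big).
\end{align*}
In the inequalities for the first and last copies, the terms belonging to $q$ and $p$ are replaced by constants. The left sides are convex and the right sides are concave, so the image is convex. Two applications of (F2) prove the first claim.

The condition in the second claim is necessary by \eqref{eq: monotone}. If it holds, follow a level curve of $\tau-\eta$ from $q$ to the axis, and then follow the axis to $p$.
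\end{proof}

Let $p_k$ be the point of the axis with $\tau=2k\rho$. Let $q_j$ be the copy of $(x_0,w_0)$ in $\BB_{\nu_j-1}$, so that $\tau(q_j)=\tau_j$.

\begin{lemma}\label{lemma: traces}
There is a homotopy equivalence $\cZ_j\to K(q_j,p_0)$ that restricts to a homotopy equivalence $\cZ_j\cap\cC\to\partial K(q_j,p_0)$.
\end{lemma}
\begin{proof}
Draw the successive legs of $z(s)$ in $\BB_{\nu_j-1},\dots,\BB_0$. The resulting trace does not depend on the choice of legs, because $\tau$ at time $s$ is the variation of $\sigma$ on $[s,L]$. In each stage, the pairs consisting of a path and a choice of legs form a compact subanalytic set. Hence, the trace is a continuous subanalytic function of the path.

By Lemma~\ref{lemma: geometry}, every trace comes from exactly one path without pauses. All other paths with this trace are obtained by inserting pauses at the finitely many vertices on the band. Scaling the lengths of the arcs in the pauses to zero contracts the fiber within any stage. Moreover, each $K_N(q_j,p_0)$ lies in the image of a stage, and conversely. The lemma follows by applying (F2) to the stages and to their intersections with $\cC$.
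\end{proof}

Write $H_*(q,p)$ for $H_*(K(q,p),\partial K(q,p))$.

\begin{lemma}\label{lemma: shift}
If $(\tau+\eta)(q)<2(k+1)\rho$, then $\partial K(q,p_k)$ is empty. Otherwise,
\begin{align*}
H_i(q,p_k)\cong H_{i-m}(q,p_{k+1})\quad\text{for all } i.
\end{align*}
\end{lemma}
\begin{proof}
Suppose that a trace from a point $c$ to $p_k$ meets the band at $e$. By \eqref{eq: monotone},
\begin{align}\label{eq: squeeze}
(\tau+\eta)(c)\ge\tau(e)+\rho,\qquad \tau(e)-\rho\ge2k\rho .
\end{align}
Taking $c=q$ gives the first claim.

For the second claim, the traces will be cut along
\begin{align*}
\Lambda=\{\tau+\eta=2(k+1)\rho\}.
\end{align*}
The only point of $\Lambda$ on the axis is $p_{k+1}$. Let $c\in\Lambda$. Since $(\tau-\eta)(c)\ge2k\rho$, the set $K_N(c,p_k)$ is contractible by Lemma~\ref{lemma: contractible}. If a trace in it meets the band at $e$, both inequalities in \eqref{eq: squeeze} are equalities. Hence, $\tau+\eta$ is constant before $e$, and $\tau-\eta$ is constant after $e$. By Lemma~\ref{lemma: geometry}, $w$ stays on one ray throughout, and this ray determines the trace. Conversely, every ray containing $w(c)$ gives such a trace. Therefore,
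\begin{align}\label{eq: focus}
\partial K_N(c,p_k)\cong\begin{cases}\text{a point},& c\ne p_{k+1},\\ S^{m-1},& c=p_{k+1}.\end{cases}
\end{align}

Let $A_N$ be the compact set of pairs
\begin{align*}
(\gamma',\gamma'')\in K_N(q,c)\times K_N(c,p_k),\qquad c\in\Lambda,
\end{align*}
and let $\partial A_N$ be the subset in which $\gamma'$ or $\gamma''$ meets the band. The direct limit $A$ is the space of traces from $q$ to $p_k$ with a marked point on $\Lambda$. By \eqref{eq: monotone} and the hypothesis on $q$, each such trace meets $\Lambda$ in a point or a compact arc. Apply (F2) to the preimages of $K_N(q,p_k)$ and $\partial K_N(q,p_k)$ under the map that forgets the mark. These preimages are cofinal with $A_N$ and $\partial A_N$, so
\begin{align}\label{eq: marked}
H_*(A,\partial A)\cong H_*(q,p_k).
\end{align}

Now $H^*(A_N,\partial A_N)=H_c^*(A_N\setminus\partial A_N)$. Consider the open part of $A_N\setminus\partial A_N$ on which $c\ne p_{k+1}$, and project it to $\gamma'$. By \eqref{eq: focus}, each nonempty fiber is a contractible compact polyhedron with one point removed, so its $H_c^*$ vanishes. By (F3), $H_c^*$ of the whole open part vanishes.

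The exact sequence for an open set and its complement now shows that the inclusion of the part with $c=p_{k+1}$ into $(A_N,\partial A_N)$ is an isomorphism in cohomology. These are pairs of finite complexes, so it is also an isomorphism in homology. This part is the product of pairs
\begin{align*}
(K_N,\partial K_N)(q,p_{k+1})\times(K_N,\partial K_N)(p_{k+1},p_k).
\end{align*}
By \eqref{eq: focus}, the second factor has homology $\mathbb Z$ in degree $m$ only, compatibly with increasing $N$. Passing to the limit, the K\"unneth formula and \eqref{eq: marked} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma: sheets}]
The first claim follows from Lemmas~\ref{lemma: contractible} and \ref{lemma: traces}. If $\tau_j+\eta_0<0$, then $\cZ_j$ is empty and $j\notin J$. Otherwise, let $k=\lfloor(\tau_j+\eta_0)/(2\rho)\rfloor$. Applying Lemma~\ref{lemma: shift} repeatedly gives
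\begin{align*}
H_i(\cZ_j,\cZ_j\cap\cC)\cong H_{i-mk}(q_j,p_k),
\end{align*}
and $\partial K(q_j,p_k)$ is empty. By Lemma~\ref{lemma: contractible}, $K(q_j,p_k)$ is contractible if $\tau_j-\eta_0\ge2k\rho$, and empty otherwise. This inequality says exactly that $j\in J$, with $k_j=k$.
\end{proof}

\textbf{Remark:} A full chord of $\BB$ along the boundary of $\pm\Gamma$ is a $C_\pi$ segment. The traces in \eqref{eq: focus} are therefore portions of the abnormal extremals of \cite{Kumar}.

\section{Proof for Lemma~\ref{lemma: band}}\label{sect: band}

The proof has three steps. Let $\cM_\infty$ and $\cC_\infty$ be the mapping telescopes of $\gamma\mapsto\gamma\ell$ on $\cM$ and $\cC$.

\begin{proof}
\emph{Step 1: $\cP_\infty\simeq\Omega S^n$.} Consider a $G$ segment of length $\pi$, followed by an arc with constant control $u$ and length $\pi+\mu$. To first order in $(\mu,u)$, it ends at $e_1+(0,\mu,2u)$. By the inverse function theorem, there is a continuous family of two-arc paths $\ell_v$, for $v$ near $e_1$, with $E(\ell_v)=v$ and $\ell_{e_1}=\ell$.

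Let $V\subset S^n$ be a small open ball, and let $v\in V$. For a path $\gamma$ that ends in $V$ with final frame $g$, let $v_\lambda$, $0\le\lambda\le1$, be the geodesic in $V$ from $E(\gamma)$ to $v$. The paths
\begin{align*}
\gamma\,\ell_{g^Tv_\lambda}
\end{align*}
deform $\gamma\ell$ within $E^{-1}(V)$ into $E^{-1}(v)$. They do not move if $E(\gamma)=v$. Hence, $E^{-1}(v)\subset E^{-1}(V)$ becomes a weak equivalence in $\cM_\infty$. The same construction shows that the image of $E$ is open and closed, so $E$ is onto. The space $\cM$ contracts by truncating paths, so $\cM_\infty$ is contractible. By (F4), every fiber of $\cM_\infty\to S^n$ is equivalent to $\Omega S^n$.

\emph{Step 2: $\cC_\infty\to\cP_\infty$ is a weak equivalence.} Since $E$ is onto, some path carries a state on $\Sigma$ to $e_1$. System \eqref{eq: state} is unchanged when both $s$ and $t$ change sign. Hence, there is a path $\ell'$ that carries $e_1$ to $\Sigma$ and back. By Step~1, the telescope over $e_1$ is connected. So, for some $i$, the paths $\ell^{i+1}$ and $\ell'\ell^i$ are joined by a family of paths ending at $e_1$. Appending this family deforms the map $\gamma\mapsto\gamma\ell^{i+1}$ of the pair $(\cP,\cC)$, through maps of pairs, into a map with values in $\cC$. This proves the claim.

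\emph{Step 3: $\gamma\mapsto\gamma\ell$ is a weak equivalence of $\cC$.} Along a final copy of $\ell$, one has $w=0$, whereas $|w|\ge r$ on $\Sigma$. Hence, this map is a homeomorphism onto the set $\cC'$ of paths in $\cC$ that end with $\ell$. It must be shown that every family
\begin{align*}
(D^d,\partial D^d)\to(\cC,\cC'),\qquad \omega\mapsto\gamma_\omega,\quad d\ge0,
\end{align*}
can be deformed into $\cC'$ through maps of pairs.

Let the family lie in $\cM_{N_0}$, and take an integer $N\ge N_0+8\pi(d+1)$. By (F1), there are open sets $W\supset W'$ in $\cM_N$ that deformation retract onto $\cC\cap\cM_N$ and $\cC'\cap\cM_N$, respectively. It suffices to deform the family into $W'$ within the pair $(W,W')$. By compactness, there is $\epsilon_0>0$ with the following property. A path in $\cM_N$ whose state passes within $\epsilon_0$ of $\Sigma$ and ends within $\epsilon_0$ of $e_1$ lies in $W$, and it lies in $W'$ if it also ends with $\ell$.

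Choose $0<\epsilon<\min\{r,\epsilon_0/(2d+3)\}$. Cover $D^d$ by finitely many small open sets $O_i$, with no point in more than $d+1$ of them. This can be done so that for each $i$ there are $\theta_i\in[0,1]$ and $y_i\in\Sigma$ for which the state of $\gamma_\omega$, at the fraction $\theta_i$ of its length, is within $\epsilon$ of $y_i$ for all $\omega\in O_i$. Number the sets so that $\theta_i$ is nondecreasing. Let $u^i$ be a constant control that fixes $y_i$, and let $\beta_i$ be a subordinate partition of unity.

First, insert an arc with control $u^i$ at the fraction $\theta_i$ of $\gamma_\omega$, for each $i$ and in this order. Let the length of this arc grow from $0$ to
\begin{align*}
L_i(\omega)=6\pi(d+1)\beta_i(\omega).
\end{align*}
Every control acts on states by isometries, and the $i$th inserted arc fixes $y_i$. Hence, each insertion adds at most $2\epsilon$ to the deviation of the later states from their original values. At most $d+1$ arcs are inserted, so the paths remain in $W$. For $\omega\in\partial D^d$, nothing is inserted in the final copy of $\ell$, because $\epsilon<r$. These paths remain in $W'$.

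Next, treat the inserted arcs one at a time, from the last to the first. If $L_i\ge2\pi$, the $i$th arc begins with a full circle, and the following deformation is defined.
\begin{itemize}
\item For $0\le\lambda\le1$, replace that circle by the full circle with control $(1-\lambda)u^i$. At $\lambda=1$, it is a copy of $\ell$.
\item For $1\le\lambda\le2$, move this copy of $\ell$ along the rest of the path, by the fraction $\lambda-1$ of the way to the end.
\end{itemize}
Run this deformation up to $\lambda=\min\{2,\,L_i/(2\pi)-1\}$, and do nothing if $L_i\le2\pi$. The result is continuous in $\omega$. A full circle restores the frame, so the states along the rest of the path do not change. A path that ends with $\ell$ continues to do so, because inserting $\ell$ inside $\ell$ gives $\ell^2$. In total, at most $4(d+1)$ arcs and a length of at most $8\pi(d+1)$ have been added. Hence, the deformation takes place in $(W,W')$.

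For each $\omega$, some $L_i(\omega)$ is at least $6\pi$. The resulting path therefore ends with $\ell$ and lies in $W'$, which completes Step~3.

By Step~3, $\cC\to\cC_\infty$ is a weak equivalence. The lemma follows from Steps~1 and 2, since all these spaces have the homotopy type of CW complexes.
\end{proof}

\section{Proofs for Proposition~\ref{prop: general} and Corollary~\ref{cor: classes}}\label{sect: consequences}

\begin{proof}[Proof of Proposition~\ref{prop: general}]
Rescale paths to $[0,1]$, and identify $\hat\cM$ with the convex cone of pairs $\xi=(L,Lu)$. On bounded sets, the $C^1$ topology is the weak-$*$ topology. The hypothesis gives $\bX_f\ne e_1$, so $L>0$ on $\hat\cP$. It is first claimed that, for every $\xi\in\hat\cP$, the convex set
\begin{align}\label{eq: regular}
\{dE_\xi(\zeta-\xi):\zeta\in\hat\cM\}
\end{align}
contains a neighborhood of zero in the tangent space at $\bX_f$.

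Otherwise, a supporting unit vector $\theta\perp\bX_f$ makes the path an abnormal extremal. Explicitly, put $P=\theta\bX_f^T-\bX_f\theta^T$ and
\begin{align*}
h&=\bT\cdot P\bX,& \phi_i&=\bN_i\cdot P\bT,\\
\psi_i&=\bN_i\cdot P\bX,& M_{il}&=\bN_i\cdot P\bN_l.
\end{align*}
The control maximizes the Hamiltonian $h+u\cdot\phi$. Its maximum $h+U|\phi|$ is constant, and varying $L$ shows that it is zero. Differentiation gives
\begin{align*}
\phi'=-\psi+Mu,\quad \psi'=\phi-hu,\quad M_{il}'=u_i\phi_l-u_l\phi_i=0 .
\end{align*}
At $s=L$, both $\phi$ and $M$ vanish. Hence, $M\equiv0$, $h(L)=0$, and $\psi(L)\ne0$. Since $hu=-U^2\phi$, it follows that $\phi''=-\phi/r^2$. Thus, $\phi$ is $\sin((L-s)/r)$ times a fixed nonzero vector.

The path is therefore of type $C_\alpha C_\pi\cdots C_\pi$ in a great $2$-sphere, as found for $n=2$ in \cite{Kumar}. Its turning centers lie on a great circle at spacing $2\rho$, and $\bX_f$ lies a further distance $\rho$ along this circle. The first center is at distance $a_0$ or $b_0$ from $\bX_f$, which contradicts the hypothesis. The claim is proved.

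Now consider a family $(D^d,\partial D^d)\to(\hat\cP,\cP)$. By compactness, the sets \eqref{eq: regular} along the family contain the vertices $v_0,\dots,v_n$ of one regular simplex centered at zero. Step functions are dense. A finite partition of unity therefore gives continuous maps $\zeta_0(\xi),\dots,\zeta_n(\xi)$, from a neighborhood of the family in $\hat\cM$ into one stage of $\cM$, such that $dE_\xi(\zeta_i-\xi)$ is as close to $v_i$ as desired. Put
\begin{align*}
\Psi(\xi)=\xi+\sum_i(\kappa\Delta+\mu_i)(\zeta_i-\xi),\quad \Delta=|E(\xi)-\bX_f|,
\end{align*}
where $\sum_i\mu_i=0$ and $\kappa$ is a large constant that depends only on the simplex. By the implicit function theorem with a continuous parameter, the equation $E(\Psi(\xi))=\bX_f$ determines $\mu$ continuously on a smaller neighborhood. Since $\sum_iv_i=0$, the solution satisfies $|\mu_i|\le\kappa\Delta$. Hence, $\Psi(\xi)$ is a convex combination of feasible paths, it lies in $\hat\cP$, and it equals $\xi$ when $\xi\in\hat\cP$.

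Let $\bar\xi$ be obtained by averaging the control over a fine uniform grid. Then $\Psi((1-\lambda)\xi+\lambda\bar\xi)$ deforms the family into one stage of $\cP$, and keeps its boundary in one stage of $\cP$. This proves the first assertion. For the second, choose the $\zeta_i$ smooth with $|u|<U$, and obtain $\bar\xi$ by mollifying the control and shrinking it slightly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: classes}]
By the proof of Theorem~\ref{thm: main}, the components of $\cP$ are the one containing $\cC$, and the sets $\cZ_j$ with
\begin{align}\label{eq: small}
\eta_0\le\tau_j<2\rho-\eta_0 .
\end{align}
The numbers $\tau_j$ are $2\delta$ apart, so \eqref{eq: small} has at most $\lceil\rho/\delta\rceil$ solutions. This count is attained when $\chi=1$, $\eta_0=0$, and $\sigma_0$ is small. It equals one exactly when $\rho\le\frac\pi3$, which proves 1).

For 2), the function $x=\bX\cdot\bX_f$ of any path satisfies, by \eqref{eq: state},
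\begin{align}\label{eq: convex}
x^2+(x')^2+\frac{(x''+x)^2}{U^2}\le1
\end{align}
almost everywhere. Let $\cX$ be the space of pairs $(L,x)$, with $x'$ Lipschitz, that satisfy \eqref{eq: convex}, $(x,x')(0)=(x_0,t_0)$, and $(x,x')(L)=(1,0)$. Give it the $C^1$ topology. For fixed $L$, these conditions are convex. By the Arzel\`a--Ascoli theorem, $L$ is a proper function on $\cX$.

For $(L,x)\in\cX$, define $\sigma$ and $\eta$ by using $\sqrt{1-x^2-(x')^2}$ in place of $|w|$. By \eqref{eq: convex}, this function changes at a rate of at most $U|x'|$. Hence, $|d\eta|\le|d\sigma|$, as in Lemma~\ref{lemma: geometry}. On the open subset of $\cX$ where the band is avoided, the zeros of $x'$ are transversal and alternate between the caps. The total variation of $\sigma$ there is one of the numbers $\tau_j$, and it is locally constant.

For $j$ satisfying \eqref{eq: small}, let $\cX_j$ be the part of this open set where the variation is $\tau_j$. Since $\eta$ goes from $\eta_0$ to $0$, it never exceeds $(\tau_j+\eta_0)/2<\rho$ on $\cX_j$. Hence, $\cX_j$ is closed as well as open.

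The finitely many sets $\cX_j$ and the complement of their union thus split $\cX$ into open and closed pieces. Each component of $\cP$ maps into its own piece. By convexity, no length occurs in two pieces, and by properness, the lengths in each piece form a closed set. The lengths in a component of $\cP$ form an interval, and these finitely many intervals lie in disjoint closed sets. They are therefore the connected components of the set of lengths in $\cP$, which proves 2).
\end{proof}

\section{Conclusion}

In this paper, the space of piecewise circular Dubins paths from a configuration to a location on $S^n$ is shown to be homotopy equivalent to a wedge of $\Omega S^n$ and explicitly listed spheres, for all $n\ge2$, all $r\in(0,1)$, and all final locations. Outside a null set of final locations, the same description holds up to weak equivalence for measurable and for continuous curvature. The homotopy classes of piecewise circular paths coincide with the intervals of feasible arrival times. A third class, and with it a second gap in the arrival times, occurs for some final location exactly when $r>\frac{\sqrt3}{2}$. Paths with a prescribed terminal orientation are not treated here.

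\end{document}
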